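\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Stochasticity of Optimal Policies from a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mont\'ufar and Rauh proved that a partially observable Markov decision process has an optimal memoryless policy that uses no more actions at an observation than there are world states compatible with it. We give a short proof of their theorem, for both discounted and average rewards. Once the stationary weights of the compatible states are held fixed, stationarity becomes a linear condition, and the bound follows by comparing the numbers of equations and unknowns. The proof needs no value functions, no policy improvement, and no limit in the discount factor.
\end{abstract}

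\section{Introduction}

We consider how many actions a memoryless agent has to mix in order to act optimally when its observations leave the state of the world ambiguous.

In a Markov decision process (MDP), where the state is observed, one action per state is enough~\cite{Derman}. In a partially observable MDP (POMDP), one action is still enough at an observation that determines the state, as shown by Mont\'ufar, Ghazi-Zahedi and Ay~\cite{MGA}. Mont\'ufar and Rauh~\cite{MR} obtained the general bound: $k$ actions are enough at an observation that can arise from $k$ states. M\"uller and Mont\'ufar~\cite[Proposition~7]{MM} later gave a simpler proof for $k=1$ and discounted rewards. Dressler et al.~\cite{DGMMR} use the general bound to reduce the number of faces on which they search for an optimum. They also point to a refinement for average rewards by Mont\'ufar, Rauh and Ay~\cite[Theorem~2]{MRA}. We could not consult the text of~\cite{MRA}, so the following comparison is with~\cite{MR}.

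The proof in~\cite{MR} has two stages. For discounted rewards, a policy improvement lemma gives a cone of policies on which the value function does not decrease, and an induction shows that this cone meets a face of small dimension. For average rewards, a mixing estimate that is uniform over all policies is used to let the discount factor tend to~$1$. Separate continuity lemmas provide the existence of optimal policies.

We replace these steps by one dimension count. We treat the policy and its stationary distribution as joint unknowns. They are related by bilinear equations, but the policy at a given observation is multiplied only by the weights of the $k$ compatible states. Fixing these $k$ weights, and the policy at the other observations, leaves a linear system. If more than $k$ actions are in use, this system has a line of solutions, along which we can move until some entry becomes zero.

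Counting the positive entries of a solution is a classical device in the linear programming approach to MDPs~\cite{Manne,Derman} and constrained MDPs~\cite{Ross}. Cutting a POMDP into linear pieces is an idea of~\cite{MGA}, where the pieces are obtained by fixing the \emph{policy} at the ambiguous observations. What we add is to fix the \emph{state weights} behind an ambiguous observation, so that the policy there is free to move. The restart construction that turns discounted rewards into average rewards is standard.

\section{Optimal Memoryless Policies}
\label{sec:setting}

We use the notation of~\cite{MR}. A POMDP $(W,S,A,\alpha,\beta,R)$ has finite sets $W$ of world states, $S$ of sensor states and $A$ of actions. In state $w$ the agent senses $s$ with probability $\beta(s|w)$ and then takes action $a$ with probability $\pi(a|s)$. It receives the reward $R(w,a)\in\mathbb{R}$, and the world moves to $w'$ with probability $\alpha(w'|w,a)$. Let $\Delta_W$ be the set of probability distributions on $W$, written as row vectors, and let $\Delta_{S,A}$ be the set of policies~$\pi$. A policy has the transition matrix and reward vector
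\begin{align*}
P_\pi(w,w')&=\sum_{s,a}\beta(s|w)\,\pi(a|s)\,\alpha(w'|w,a),\\
r_\pi(w)&=\sum_{s,a}\beta(s|w)\,\pi(a|s)\,R(w,a).
\end{align*}
For an initial distribution $\mu\in\Delta_W$ and $\gamma\in[0,1)$, the discounted and the average reward are
\[
\Rcal^\gamma_\mu(\pi)=(1-\gamma)\sum_{t=0}^\infty\gamma^t\mu P_\pi^t\,r_\pi,
\qquad
\Rcal_\mu(\pi)=p^\pi_\mu\, r_\pi ,
\]
where $p^\pi_\mu=\lim_{T\to\infty}\frac1T\sum_{t<T}\mu P_\pi^t$ is a stationary distribution of~$P_\pi$. For average rewards we assume:
\begin{itemize}
\item[$(*)$] Each $P_\pi$ has only one stationary distribution.
\end{itemize}
This is weaker than the assumption in~\cite{MR} that each $P_\pi$ is irreducible and aperiodic.

Let $W_s=\supp(\beta(s|\cdot))$ be the set of world states compatible with~$s$. As is implicit in~\cite{MR}, we discard sensor states that can never occur, so that each $W_s$ is nonempty.

\begin{theorem}[Mont\'ufar and Rauh]
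\label{thm:main}
For every POMDP, every $\mu\in\Delta_W$ and every $\gamma\in[0,1)$, the function $\Rcal^\gamma_\mu$ has a maximizer $\pi^*\in\Delta_{S,A}$ with
\[
|\supp(\pi^*(\cdot|s))|\le |W_s|\qquad\text{for all } s\in S .
\]
If $(*)$ holds, then $\Rcal_\mu$ has such a maximizer too.
\end{theorem}

Section~\ref{sec:average} treats average rewards, and Section~\ref{sec:discounted} obtains discounted rewards as a special case.

\section{Average Rewards from a Dimension Count}
\label{sec:average}

Call $(p,\pi)\in\Delta_W\times\Delta_{S,A}$ a \emph{stationary pair} if $p=pP_\pi$, that is,
\begin{equation}
\label{eq:stationary}
p(w')=\sum_{w,s,a}p(w)\,\beta(s|w)\,\pi(a|s)\,\alpha(w'|w,a)\qquad\text{for all } w'\in W.
\end{equation}
The reward of the pair is
\begin{equation}
\label{eq:reward}
J(p,\pi)=p\,r_\pi=\sum_{w,s,a}p(w)\,\beta(s|w)\,\pi(a|s)\,R(w,a).
\end{equation}
The stationary pairs form a nonempty compact set, so the polynomial $J$ attains a maximum on them.

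\begin{lemma}
\label{lem:count}
Among the stationary pairs that maximize $J$, let $(p^*,\pi^*)$ have the fewest nonzero entries. Then $|\supp(\pi^*(\cdot|s))|\le|W_s|$ for all $s\in S$.
\end{lemma}

\begin{proof}
Subtracting a constant from $R$, we may assume $J(p^*,\pi^*)=0$. Fix $s_0\in S$ and put
\[
N=\supp(p^*),\qquad K=N\cap W_{s_0},\qquad B=\supp(\pi^*(\cdot|s_0)).
\]
If $K$ is empty, then $\pi^*(\cdot|s_0)$ has no effect on \eqref{eq:stationary} or \eqref{eq:reward}, and minimality gives $|B|=1$. So let $K$ be nonempty, and suppose for a contradiction that $|B|>|K|$.

Regard the entries
\[
p(w)\quad(w\in N\setminus K)\qquad\text{and}\qquad\pi(a|s_0)\quad(a\in B)
\]
as real unknowns, and fix all other entries of $(p,\pi)$ at their values in $(p^*,\pi^*)$. There are more than $|N|$ unknowns, and all are positive at $(p^*,\pi^*)$. Since $\beta(s_0|w)=0$ for $w\in N\setminus K$, no product of two unknowns occurs in \eqref{eq:stationary} or~\eqref{eq:reward}. Both are therefore affine in the unknowns.

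Impose \eqref{eq:stationary} and $\sum_a\pi(a|s_0)=1$, without normalizing~$p$. This amounts to at most $|N|$ equations. Indeed, for $w'\notin N$ equation~\eqref{eq:stationary} reads $0=0$: each of its terms has a zero factor at $(p^*,\pi^*)$, and that factor is not an unknown. One of the $|N|$ equations with $w'\in N$ is then redundant, because both sides of~\eqref{eq:stationary} sum over $w'$ to $\sum_wp(w)$ when $\sum_a\pi(a|s_0)=1$.

Hence the solutions contain a line through $(p^*,\pi^*)$. The nonnegative points of this line form a segment or ray $I$ with $(p^*,\pi^*)$ in its relative interior. For $(p,\pi)\in I$ we have $p\ne0$, since $p=p^*$ on~$K$. As \eqref{eq:stationary} and \eqref{eq:reward} are homogeneous in $p$, normalizing $p$ gives a stationary pair, and so $J(p,\pi)\le0$. Thus $J$ is affine and nonpositive on $I$ and zero at an interior point, which forces $J=0$ on all of~$I$. At an endpoint of $I$ one of the unknowns is zero. Normalizing $p$ there gives a maximizing stationary pair with fewer nonzero entries, a contradiction.
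\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} for average rewards]
By $(*)$, the stationary pairs are exactly the pairs $(p^\pi_\mu,\pi)$ with $\pi\in\Delta_{S,A}$. Since $J(p^\pi_\mu,\pi)=\Rcal_\mu(\pi)$, the policy $\pi^*$ of Lemma~\ref{lem:count} is the required maximizer.
\qed
\end{proof}

\begin{remark}
\label{rem:joint}
The count applies equally to a nonempty set $S'\subseteq S$ in place of~$s_0$. Take $K=N\cap\bigcup_{s\in S'}W_s$, and let all positive entries $\pi^*(a|s)$ with $s\in S'$ vary. There are now at most $|N|-1+|S'|$ equations, so the same policy $\pi^*$ satisfies
\[
\sum_{s\in S'}\big(|\supp(\pi^*(\cdot|s))|-1\big)\le\Big|\bigcup_{s\in S'}W_s\Big|-1 .
\]
To our recollection, joint bounds of this kind are the subject of~\cite{MRA}, and we claim no novelty for them.
\end{remark}

\section{Discounted Rewards from Average Rewards}
\label{sec:discounted}

Discounting has the same effect as restarting the world from $\mu$ with probability $1-\gamma$ at each step (compare~\cite[Proposition~3]{MM}).

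\begin{proof}[of Theorem~\ref{thm:main} for discounted rewards]
Keep $\beta$ and $R$, and replace $\alpha$ by
\[
\alpha_\gamma(w'|w,a)=(1-\gamma)\mu(w')+\gamma\,\alpha(w'|w,a).
\]
In the new POMDP, $p\in\Delta_W$ is stationary under $\pi$ if and only if $p=(1-\gamma)\mu+\gamma pP_\pi$. The only solution is $p=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t$. So the new POMDP satisfies~$(*)$, and its average reward is $p\,r_\pi=\Rcal^\gamma_\mu(\pi)$. The sets $W_s$ are unchanged, and the average case gives the claim.
\qed
\end{proof}

\begin{remark}
The method of~\cite{MR} also yields results other than Theorem~\ref{thm:main}, which we do not reprove. These include policy changes that improve the discounted value at all initial states at once, and the uniform convergence of $\Rcal^\gamma_\mu$ as $\gamma\to1$.
\end{remark}

\section{Example}

The bound is known to be sharp. A variant of \cite[Example~1]{MGA} shows this directly from the stationarity equations. Let $W=A=\{1,\dots,k\}$, with a single sensor state, uniform $\mu$, and $0<\gamma<1$. The action $a=w$ earns reward $1$ and draws a new state uniformly. Any other action earns $0$ and leaves the state unchanged.

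A policy is a distribution $q$ on~$A$. With the kernel $\alpha_\gamma$ and $J=\sum_wp(w)q(w)$, equation~\eqref{eq:stationary} becomes
\[
p(w)\,\big(1-\gamma+\gamma q(w)\big)=\frac{1-\gamma+\gamma J}{k}\qquad\text{for all } w\in W.
\]
Since $\sum_wp(w)=1$, the number $1-\gamma+\gamma J$ is the harmonic mean of the $k$ numbers $1-\gamma+\gamma q(w)$. Their arithmetic mean is $1-\gamma+\gamma/k$. Hence $J\le1/k$, with equality exactly when $q$ is uniform. The optimal policy therefore uses all $k$ actions, both for the discounted reward under $\alpha$ and for the average reward under the strictly positive kernel~$\alpha_\gamma$.

\end{document}
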